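# The smooth Monte Carlo approach to joint chance-constrained programs under arbitrary distributions: sharp rates and stationarity at almost all parameters

Claude

*Autonomous unpublished manuscript*

Hu, Hong and Zhang (2013) approximate a Joint Chance-Constrained Program (JCCP) by smooth conservative programs, and prove convergence under regularity conditions on the distribution. This article shows that no such conditions are needed for almost every risk level and right-hand side. For these parameters the feasible sets converge to the true one, and the optimal values converge at rate $O(\sqrt{\mu})$ in the smoothing parameter $\mu$, with best possible upper and lower constants. If the constraint gradients are uniformly bounded, limits of Karush–Kuhn–Tucker points also satisfy a Fritz John condition for the original problem. When the constraint has no atom at the limit point, this is Clarke's condition for the true quantile constraint. Atoms contribute an explicit term that cannot be removed in general. If the gradients are also uniformly Lipschitz, the stationarity result holds with probability one for samples of size $n$ with $n\mu^2\ge\log n$.

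**Keywords:** Joint chance-constrained program, smoothing, quantile function, Clarke stationarity, Monte Carlo

## 1. Introduction

Many decisions must satisfy several uncertain requirements at once, and the distributions involved are often far from smooth. Three situations are typical.

1. Customer demand is zero with positive probability and is spread continuously otherwise.
2. The loss of a portfolio combines market movements with discrete default events.
3. A few factors drive the loads at many nodes of a network, so the loads have no joint density.

Such decisions can be modeled by the Joint Chance-Constrained Program (JCCP)

$$
\begin{aligned}
\underset{x\in X}{\text{minimize}}\quad & h(x),\\
\text{subject to}\quad & \Pr\{c_1(x,\xi)\le b_1,\ldots,c_m(x,\xi)\le b_m\}\ge 1-\alpha ,
\end{aligned}\tag{1}
$$

with risk level $\alpha\in(0,1)$ and right-hand side $b\in\Re^m$. Throughout, $X\subset\Re^d$ is nonempty, convex and compact. The functions $h$ and $c_i(\cdot,\xi)$ are continuously differentiable on $\Re^d$, and $c_i(x,\xi)$ is measurable in $\xi$ and integrable for $x\in X$. We do not require these functions to be convex. "Almost every $(\alpha,b)$" refers to Lebesgue measure, with all other data fixed.

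A standard way to solve Problem (1) is to replace the indicator inside the probability by a continuous function. Hong *et al.* (2011) used a Difference of Convex (DC) functions. They showed, for smooth JCCPs, that Karush–Kuhn–Tucker (KKT) points of the approximations approach those of the JCCP. Shan *et al.* (2014), Geletu *et al.* (2017) and Kannan and Luedtke (2021) obtained related results for other approximations. Their stationarity theorems also rely on continuity or differentiability conditions on the distribution. The regularization of van Ackooij *et al.* (2023) allows non-smooth constraints but uses a density. Cui *et al.* (2022) developed a stationarity theory for non-smooth approximations, and Wang *et al.* (2023) and Li *et al.* (2026) gave DC methods for finitely many scenarios. Error bounds for perturbations of the distribution are known under generalized concavity or metric subregularity (Henrion and Römisch, 2004; Tian and Royset, 2025).

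The work closest to ours is the Smooth Monte Carlo (SMC) approach of Hu *et al.* (2013), which is intended for continuous, discrete and mixed distributions alike. Its main theorem, their Theorem 3, gives convergence without a rate, under a constraint qualification that fails for finite distributions except in trivial cases. Its companion, their Theorem A1, excludes atoms and uses a notion of stationarity defined through the approximation itself.

We keep the SMC approximation unchanged and prove the following for every distribution.

1. We identify the limit of the approximate feasible sets at every $(\alpha,b)$. At almost every $(\alpha,b)$ for which the JCCP is feasible, this limit is the true feasible set and the error in the optimal value obeys a square-root law with sharp constants (Theorem 1).
2. For uniformly bounded constraint gradients and almost every $(\alpha,b)$, limits of KKT points satisfy Clarke's Fritz John condition for the quantile form of the JCCP, with an additional explicit term where there is an atom (Theorems 2 and 3).
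3. If the gradients are also uniformly Lipschitz, the same is true for the sampled problems, under a sample size rule that does not depend on the distribution (Theorem 4).

To our knowledge, the second result is the first of its kind that needs neither a density nor finite support. Consistency with Clarke's generalized gradient is classical when a function is averaged over its own argument (Ermoliev *et al.*, 1995). The difficulty here is that the SMC approach averages over *other* chance constraints, with nearby risk levels and right-hand sides, whose gradients may be unrelated to the one of interest. We control this average by a density theorem in the parameter space, simultaneously for all decisions $x$.

Section 2 recalls the approximation and the gaps in its theory. Section 3 presents the convergence results, and Section 4 adds sampling. Section 5 gives three examples that show where the results cannot be improved, and Section 6 concludes. The longer proofs are in the Appendix.

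## 2. Background

Let $\mathbf 1$ be the vector of ones, $[z]^+=\max\{z,0\}$, and

$$
c^b(x,\xi)=\max_i\{c_i(x,\xi)-b_i\},\qquad p(x,r)=\Pr\{c^b(x,\xi)>-r\}.
$$

The feasible set of Problem (1) is $\Omega_0=\Omega_0(\alpha,b)=\{x\in X:p(x,0)\le\alpha\}$, which is compact by Fatou's lemma. We write $V(\alpha,b)$ for the optimal value and $S_0$ for the set of optimal solutions. Note that, for $x\in X$,

$$
p(x,r)\le\beta\iff x\in\Omega_0(\beta,b-r\mathbf 1).\tag{2}
$$

The normal cone to $X$ at $x$ is $N_X(x)$, and $\mathbb D(A,B)=\sup_{x\in A}\operatorname{dist}(x,B)$. Limits of sets are in the Painlevé–Kuratowski sense.

### 2.1. *The smooth approximation*

For $\mu>0$ let $\theta=\mu\log(m+1)$ and $H_\mu(z)=\mu\log(1+\sum_ie^{z_i/\mu})$. With $z_i=c_i(x,\xi)-b_i$, the approximation of Hu *et al.* (2013) is

$$
(\mathrm P^o_\mu)\qquad
\begin{aligned}
\underset{x\in X,\ t\ge0}{\text{minimize}}\quad&h(x),\\
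\text{subject to}\quad&g_\mu(x,t):=E[H_\mu(z+t\mathbf 1)-H_\mu(z)]-\alpha t+\theta\le0 .
\end{aligned}
$$

For convex data this is a DC program, and their sequential convex approximation algorithm is designed to find its KKT points. Let $\nu^o(\mu)$ be its optimal value. Let $\Phi^o(\mu)$ and $S^o(\mu)$ be the projections on $X$ of its feasible and optimal sets. Finally, let

$$
\Omega=\{x\in X:\Pr\{c^b(x,\xi)\ge0\}\le\alpha\},\qquad
\Omega^I=\{x\in X:\Pr\{c^b(x,\xi)\ge0\}<\alpha\}.
$$

Theorem 3 of Hu *et al.* (2013) states that if $\Omega=\operatorname{cl}\Omega^I$, then $\Phi^o(\mu)\to\Omega$ as $\mu\searrow0$, and the optimal values and solutions converge to those of minimizing $h$ over $\Omega$.

### 2.2. *Limitations of the existing theory*

First, if $\xi$ has finite support, then $\Omega$ is open relative to the connected set $X$. The condition $\Omega=\operatorname{cl}\Omega^I$ then forces $\Omega=\emptyset$ or $\Omega=X$. Second, the theorem does not say how the error depends on $\mu$.

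Third, an algorithm usually returns KKT points rather than global solutions. Hu *et al.* (2013) treat their limits by defining a subdifferential of $p(\cdot,0)$ as the convex hull of all limits of $t^{-1}\nabla_xg_\mu$. Among other conditions, they assume that this set is bounded, that $\Pr\{c^b(x,\xi)=0\}=0$ on $X$, and that $t\to0$. They note that better optimality conditions may exist. In Section 5.2 their condition accepts a non-optimal point of a JCCP that is equivalent to a linear program.

## 3. Convergence under arbitrary distributions

We first rewrite the smooth constraint, and then study optimal values and stationary points in turn.

### 3.1. *An integral form of the smooth constraint*

Let $\sigma(s)=1/(1+e^{-s})$ and

$$
\ell_\mu(x,\xi)=\mu\log\sum_{i=1}^me^{(c_i(x,\xi)-b_i)/\mu},\qquad
P_\mu(x,r)=E\left[\sigma\left(\frac{\ell_\mu(x,\xi)+r}{\mu}\right)\right].
$$

Then $c^b\le\ell_\mu\le c^b+\mu\log m$, and $P_\mu$ is continuous and strictly increasing in $r$. Differentiating $H_\mu(z+t\mathbf 1)$ in $t$ gives

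$$
g_\mu(x,t)=\theta+\int_0^t[P_\mu(x,r)-\alpha]\,dr.\tag{3}
$$

**Proposition 1.**

(a) *A point $x\in X$ lies in $\Phi^o(\mu)$ if and only if $\int_0^\infty[\alpha-P_\mu(x,r)]^+dr\ge\theta$.*

(b) *Let $\epsilon=\mu^{3/4}$. For all small $\mu$, and all $x$ and $r$,*
$$p(x,r-\epsilon)-\epsilon\le P_\mu(x,r)\le p(x,r+\epsilon)+\epsilon.$$

(c) *There is $T>0$ such that $\inf\{P_\mu(x,T):x\in X,\ \mu\le1\}>\alpha$.*

(d) *If $x_k\to x$, $r_k\to r$ and $\mu_k\to0$, then every cluster point of $P_{\mu_k}(x_k,r_k)$ lies between $p(x,r)$ and $\Pr\{c^b(x,\xi)\ge-r\}$.*

**Proof.** Part (a) follows by minimizing (3) over $t$. For (b), the integrand of $P_\mu$ is at least $1-e^{-\epsilon/\mu}$ when $c^b>-r+\epsilon$, and at most $me^{-\epsilon/\mu}$ when $c^b\le-r-\epsilon$. Moreover, $me^{-\epsilon/\mu}\le\epsilon$ for small $\mu$. For (c), we have $P_\mu(x,T)\ge\sigma(T/2)\Pr\{\min_Xc^b(\cdot,\xi)\ge-T/2\}$, and this bound tends to one as $T\to\infty$. Part (d) is Fatou's lemma, since the integrand tends to one if $c^b(x,\xi)>-r$ and to zero if $c^b(x,\xi)<-r$. ■

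By (a) and (c), $\Phi^o(\mu)$ is compact for $\mu\le1$. The criterion in (a) is a smooth analogue of the reformulations of Wasserstein chance constraints by Xie (2021) and Chen *et al.* (2024), with $\theta$ in the role of the radius.

### 3.2. *Feasible sets and optimal values*

At a point where $V$ is differentiable, define the marginal costs of risk and of tightening the constraints by

$$
\rho=-\frac{\partial V}{\partial\alpha}\ge0,\qquad\kappa=-\sum_{i=1}^m\frac{\partial V}{\partial b_i}\ge0 .
$$

**Theorem 1.**

(a) *For every $(\alpha,b)$, we have $\bigcup_{\mu>0}\Phi^o(\mu)=\Omega^I$ and $\lim_{\mu\searrow0}\Phi^o(\mu)=\operatorname{cl}\Omega^I$.*

(b) *For almost every $(\alpha,b)$ with $\Omega_0\ne\emptyset$, we have $\lim_{\mu\searrow0}\Phi^o(\mu)=\Omega_0$, and $V$ is finite near $(\alpha,b)$ and differentiable at $(\alpha,b)$.*

(c) *At every point of differentiability of $V$, we have $\mathbb D(S^o(\mu),S_0)\to0$ and*

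$$
\sqrt{2\rho\kappa}\le\liminf_{\mu\searrow0}\frac{\nu^o(\mu)-V(\alpha,b)}{\sqrt{\mu\log(m+1)}}
\le\limsup_{\mu\searrow0}\frac{\nu^o(\mu)-V(\alpha,b)}{\sqrt{\mu\log(m+1)}}\le2\sqrt{\rho\kappa}.\tag{4}
$$

The proof is in Section A1. Part (a) shows that the constraint qualification of Hu *et al.* (2013) is exactly the condition for the limit to equal $\Omega$. Part (b) shows that the limit is almost always the true feasible set, whether or not that qualification holds. By part (c), the error has exact order $\sqrt\mu$ when both marginal costs are positive, and is $o(\sqrt\mu)$ otherwise. Neither constant in (4) can be improved (Section 5.3).

### 3.3. *Stationary points*

We now add a condition on the scale of the constraints.

**Assumption 1.** There are an open convex set $O\supset X$ and a constant $K$ such that $\|\nabla_xc_i(x,\xi)\|\le K$ for all $x\in O$, all $\xi$ and all $i$.

Any given JCCP can be put in this form. Take $O$ bounded and divide each $c_i-b_i$ by $1+\max_j\sup_{x\in O}\|\nabla_xc_j(x,\xi)\|$. This changes neither the feasible set nor convexity. The results below then refer to the rescaled constraints and their right-hand sides.

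The function $p(\cdot,0)$ may be discontinuous, so we use the quantile form of the constraint, as in Peña-Ordieres *et al.* (2020). For $\beta\in(0,1)$ let

$$
q_{\beta,b}(x)=\min\{s:\Pr\{c^b(x,\xi)>s\}\le\beta\},\qquad q=q_{\alpha,b}.
$$

Problem (1) is the problem of minimizing $h$ over $X$ subject to $q(x)\le0$. The quantile is non-increasing in $\beta$, $K$-Lipschitz in $x\in O$, and $1$-Lipschitz in $b$ for the maximum norm. If $\beta$ is uniform on $(0,1)$, then $q_{\beta,b}(x)$ has the distribution of $c^b(x,\xi)$. The generalized gradient $\partial q(x)$ of Clarke (1983) is the compact convex set with support function

$$
q^\circ(x;u)=\limsup_{y\to x,\ r\searrow0}\frac{q(y+ru)-q(y)}{r}.
$$

To account for atoms, call $i$ *active* at $(x,\xi)$ if $c_i(x,\xi)-b_i=c^b(x,\xi)=0$. Let $A(x)$ be the smallest closed convex set that contains, with probability one, all gradients $\nabla_xc_i(x,\xi)$ with $i$ active. It is the convex hull of the supports of these gradients on the events where they are active. Define the compact convex set

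$$
G(x)=\operatorname{conv}\big(\partial q(x)\cup A(x)\big).
$$

If $\Pr\{c^b(x,\xi)=0\}=0$, then $A(x)=\emptyset$ and $G(x)=\partial q(x)$. None of these objects refers to the approximation.

We next describe the parameters that our results cover. Consider an open ball $B\subset O$ with rational center and radius, a rational vector $u\ne0$ and a rational number $a$. Let

$$
\mathcal E(B,u,a)=\{(\beta,b'):q_{\beta,b'}(y+ru)-q_{\beta,b'}(y)\le ar\ \text{ whenever }r>0\text{ and }y,\,y+ru\in B\}.
$$

A point is a *strong density point* of a set if the fraction of an axis-parallel box centered there that lies outside the set tends to zero with the diameter of the box, whatever the ratios of its sides. We call $(\alpha,b)$ *regular* if:

- (R1) $\lim_{\beta\nearrow\alpha}q_{\beta,b}(x)=q_{\alpha,b}(x)$ for every $x\in O$;
- (R2) $(\alpha,b)$ is a strong density point of every set $\mathcal E(B,u,a)$ that contains it.

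**Proposition 2.** *Under Assumption 1, almost every $(\alpha,b)$ is regular. If $m=1$, then for almost every $\alpha$ the pair $(\alpha,b)$ is regular for all $b$.*

**Proof.** For each rational $(x,b)$, the monotone function $\beta\mapsto q_{\beta,b}(x)$ has at most countably many jumps. If $\alpha$ avoids all of them, the uniform Lipschitz bounds give (R1) for all $x$ and $b$.

Each $\mathcal E(B,u,a)$ is a Borel set, because its defining inequality need only be checked at rational $(y,r)$. By the strong density theorem (Saks, 1937, Chapter IV), almost every point of a measurable subset of a Euclidean space is a strong density point of that subset. There are countably many sets $\mathcal E(B,u,a)$, so (R2) holds almost everywhere. If $m=1$, then $q_{\beta,b}=q_{\beta,0}-b$, so (R2) does not depend on $b$. ■

In particular, a small random decrease of $\alpha$ and the $b_i$, drawn from a density, gives a regular pair with probability one. Solutions of the tightened problem remain feasible for the original one.

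The next theorem is the core of the analysis. It identifies the limiting directions of the smooth gradients. Let

$$
M_\mu(x,t)=P_\mu(x,t)-P_\mu(x,0).
$$

**Theorem 2.** *Suppose that Assumption 1 holds and $(\alpha,b)$ is regular. Let $\mu_k\to0$, $x_k\in X$, $x_k\to\bar x$ and $t_k>0$ satisfy*

$$
P_{\mu_k}(x_k,t_k)-\alpha=O(\mu_k),\qquad g_{\mu_k}(x_k,t_k)=O(\mu_kt_k).\tag{5}
$$

*Put $M_k=M_{\mu_k}(x_k,t_k)$. Then $q(\bar x)=0$, $t_k\to0$, $M_k/\mu_k\to\infty$, and*

$$
\operatorname{dist}\left(\frac{\nabla_xg_{\mu_k}(x_k,t_k)}{M_k},\ G(\bar x)\right)\to0 .
$$

The proof is in Section A2. At a KKT point with a positive multiplier, both expressions in (5) vanish. The first vanishes because $t$ is a decision variable, and this is what ties the smooth gradient to the risk level $\alpha$. We obtain the following result, proved in Section A3.

**Theorem 3.** *Suppose that Assumption 1 holds and $(\alpha,b)$ is regular. Let $(x_k,t_k)$ be KKT points of Problems $(\mathrm P^o_{\mu_k})$, with $\mu_k\to0$ and $x_k\to\bar x$.*

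(a) *The point $\bar x$ is feasible for Problem (1), and there are $\lambda_0,\lambda\ge0$ with $\lambda_0+\lambda=1$ such that*

$$
0\in\lambda_0\nabla h(\bar x)+\lambda G(\bar x)+N_X(\bar x),\qquad\lambda q(\bar x)=0.\tag{6}
$$

*If $0\notin G(\bar x)+N_X(\bar x)$, then $\lambda_0>0$.*

(b) *The set $G(\bar x)$ in (6) can be replaced by $\partial q(\bar x)$ in each of the following cases:*

1. *$A(\bar x)$ has at most one element, as happens when $\Pr\{c^b(\bar x,\xi)=0\}=0$;*
2. *the chance constraint is tight, that is, $p(\bar x,0)=\alpha$;*
3. *$\xi$ has finitely many equally likely values $\xi_j$, and the gradients $\nabla_xc_i(\bar x,\xi_j)$ of the active pairs $(i,j)$ are linearly independent.*

One null set of parameters serves for all objectives $h$, all sequences $\mu_k$ and all limit points. If $p(\bar x,0)=\alpha$ and $p$ is continuously differentiable near $(\bar x,0)$ with $\partial p/\partial r>0$, then $\nabla q=\nabla_xp/(\partial p/\partial r)$ at $\bar x$, and (6) is the classical condition. Theorem 3 needs no such smoothness. Sections 5.1 and 5.2 show that neither the set $A(\bar x)$ nor the exceptional parameters can be dropped.

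## 4. Sample-average approximation

In computations, the expectation in $g_\mu$ is replaced by an average over $n$ independent copies of $\xi$. Sun *et al.* (2014) studied stationary points of sampled DC approximations of this kind. We let the sample size grow while the smoothing vanishes, under one more condition.

**Assumption 2.** The gradients $\nabla_xc_i(\cdot,\xi)$ are Lipschitz on $X$, with a constant that does not depend on $\xi$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $(\alpha,b)$ is regular. Let $\mu_n\to0$ and $n\mu_n^2\ge\log n$. Then, with probability one, the following is true. For every sequence $(x_n,t_n)$ of KKT points of the sampled Problems $(\mathrm P^o_{\mu_n})$, every cluster point $\bar x$ of $\{x_n\}$ satisfies conclusions* (a) *and* (b) *of Theorem 3.*

The proof is in Section A4. The optimality condition refers to the true distribution of $\xi$. The choice $\mu_n=\sqrt{(\log n)/n}$ is admissible for every distribution, so the user need not know whether the JCCP is smooth.

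## 5. Examples

The three examples are solved analytically. In each, $m=1$, $X=[-2,2]^2$, $|b|<1$, and $h$ and $c_1$ are affine in $x$. Assumptions 1 and 2 hold.

### 5.1. *A discrete distribution: the atom term is needed*

Let $c_1=x_1$ with probability $3/4$ and $c_1=x_2$ with probability $1/4$. Let $h(x)=-3x_1-x_2$ and $1/4<\alpha<3/4$. Then $q(x)=x_1-b$ throughout this range, so all these pairs $(\alpha,b)$ are regular.

Define $s$ by $\sigma(s)=\alpha$, and $\tau>0$ by $\int_0^\tau[\alpha-\sigma(s-r)]dr=\log2$. At

$$
x_1=x_2=b+\mu(s-\tau),\qquad t=\mu\tau,
$$

we have $g_\mu=0$, $P_\mu(x,t)=\alpha$ and $\nabla_xg_\mu=M_\mu\cdot(3/4,1/4)$. For small $\mu$ these are KKT points, and $x\to(b,b)$. At the limit, $\nabla h=(-3,-1)$ is not parallel to $\nabla q=(1,0)$. Thus (6) fails on an open set of parameters if $A(\bar x)$ is omitted.

### 5.2. *A continuous constraint value: exceptional parameters exist*

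Let $\zeta$ be uniform on $[-1,1]$, and let $\iota$ be an independent variable equal to $0$ or $1$ with equal probabilities. Take

$$
c_1=x_1+\zeta+\iota\operatorname{sign}(\zeta)x_2,\qquad h(x)=-x_1-x_2/4,\qquad(\alpha,b)=(1/2,0).
$$

The variable $c_1-x_1$ is symmetric and has a bounded density that is positive near zero. Hence $q(x)=x_1$ and $A(x)=\emptyset$. The JCCP is a linear program, and the origin does not satisfy (6). We show that the origin is nevertheless a limit of KKT points.

For $y\ge0$ let $U_y=\zeta+\iota\operatorname{sign}(\zeta)y+\mu\Lambda$, where $\Lambda$ is independent with distribution function $\sigma$. At $x=(-t,y)$ we have $P_\mu(x,t)=1/2$ and

$$
g_\mu(x,t)=\theta-\int_0^t\Pr\{0<U_y\le r\}\,dr,\qquad
\frac{\nabla_xg_\mu(x,t)}{M_\mu(x,t)}=\big(1,\ E[\iota\operatorname{sign}\zeta\mid0<U_y\le t]\big).
$$

For small $\mu$, the density of $U_y$ on $[0,1/2]$ lies between $1/8$ and $1/2$. So $g_\mu=0$ has a unique root $t(y)\in[2\sqrt\theta,4\sqrt\theta]$, which is continuous in $y$, and $M_\mu/t\in[1/8,1/2]$ there.

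At $y=0$, the conditional expectation tends to $1/2$, because $\Pr\{\zeta<0<U_0\}=O(\mu)$. At $y=\mu^{1/4}$ it tends to zero, because $\iota=1$ and $0<U_y\le t$ imply $\mu|\Lambda|\ge y-t$. It therefore equals $1/4$ at some $y\in(0,\mu^{1/4})$. This gives KKT points that converge to the origin. Since $M_\mu/t\in[1/8,1/2]$, the origin is also stationary in the sense described in Section 2.2.

### 5.3. *A mixed distribution: the constants are sharp*

Let $c_1=x_1$ with probability $1/2$, and otherwise let $c_1=x_2-\zeta$ with $\zeta$ uniform on $[0,1]$. Let $h(x)=-sx_1-x_2$ with $s>0$, and let $0<\alpha<1/2$. The feasible set is given by $x_1\le b$ and $x_2\le b+2\alpha$, so $\rho=2$ and $\kappa=s+1$.

Write $x=(b-y_1\sqrt\theta,\ b+2\alpha-y_2\sqrt\theta)$ with $y\ge0$. By Proposition 1(b), uniformly for bounded $y$,

$$
\frac1\theta\int_0^\infty[\alpha-P_\mu(x,r)]^+dr\to\frac12\int_0^{y_1}[y_2-r]^+dr .
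$$

The right-hand side is homogeneous of degree two in $y$, so Proposition 1(a) gives

$$
\lim_{\mu\searrow0}\frac{\nu^o(\mu)-V}{\sqrt\theta}
=\min\left\{sy_1+y_2:\int_0^{y_1}[y_2-r]^+dr\ge2\right\}.
$$

At the minimum, $y_1\le y_2$ and $y_2=2/y_1+y_1/2$, and the value is $2\sqrt{2s+1}$. Its ratio to $\sqrt{\rho\kappa}$ is $\sqrt{(4s+2)/(s+1)}$. Every ratio in $(\sqrt2,2)$ is thus attained on an open set of parameters.

## 6. Conclusions

For almost every risk level and right-hand side, the SMC approximation converges to a feasible JCCP at a square-root rate, whatever the distribution. Under uniformly bounded gradients, its KKT points approach points that satisfy an optimality condition of the JCCP itself. With uniformly Lipschitz gradients, this remains true under sampling. Condition (6) is a first-order condition and does not certify local optimality. We have not determined whether, for $m\ge2$, it is enough to exclude a null set of risk levels while keeping $b$ fixed.

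## Appendix

### A1: Proof of Theorem 1

(a) Suppose that $g_\mu(x,t)\le0$. Then $t>0$ by (3). The integral $\int_0^t\sigma((\ell_\mu+r)/\mu)\,dr$ is positive. When $c^b\ge0$, it exceeds

$$
t-\int_0^\infty\sigma(-r/\mu)\,dr=t-\mu\log2\ge t-\theta .
$$

With $p^+=\Pr\{c^b(x,\xi)\ge0\}$, we obtain

$$
0\ge g_\mu(x,t)>(t-\theta)p^+-\alpha t+\theta\ge t(p^+-\alpha).
$$

Hence $\Phi^o(\mu)\subset\Omega^I$. Conversely, if $x\in\Omega^I$, then $\Pr\{c^b(x,\xi)\ge-r\}<\alpha$ for some $r>0$. By Proposition 1(d), $r[\alpha-P_\mu(x,r)]\ge\theta$ for all small $\mu$. Thus $x\in\Phi^o(\mu)$ for all small $\mu$, and both assertions follow.

(b) A real function on an open box that is non-increasing in each variable is Fréchet differentiable almost everywhere (Chabrillac and Crouzeix, 1987). Apply this to the countably many functions

$$
\min\{V(\alpha,b),\ 1+\max_Xh\},\qquad\min\{\operatorname{dist}(y,\Omega_0(\alpha,b)),\ 1\}\quad(y\in\mathbb Q^d),
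$$

where $V$ and the distance are $+\infty$ if $\Omega_0=\emptyset$. Take a common point of differentiability with $\Omega_0\ne\emptyset$. By continuity, the first function equals $V$ near this point. For small $s>0$,

$$
\Omega_0(\alpha-s,b-s\mathbf 1)\subset\Omega^I\subset\Omega_0(\alpha,b).
$$

Letting $s\searrow0$ shows that every rational point has the same truncated distance to $\Omega^I$ as to $\Omega_0$. Therefore $\operatorname{cl}\Omega^I=\Omega_0$, and (a) applies.

(c) Write $V=V(\alpha,b)$, and note that $\epsilon=\mu^{3/4}=o(\sqrt\theta)$. Fix $s>0$ and let $x$ solve the JCCP with parameters

$$
\big(\alpha-\sqrt\theta/s-\epsilon,\ \ b-(s\sqrt\theta+\epsilon)\mathbf 1\big).
$$

By (2) and Proposition 1(b), $P_\mu(x,s\sqrt\theta)\le\alpha-\sqrt\theta/s$. So $x\in\Phi^o(\mu)$ by Proposition 1(a), and

$$
V\le\nu^o(\mu)\le V+(\rho/s+\kappa s+o(1))\sqrt\theta .
$$

Taking the infimum over $s$ gives the upper bound in (4). Since $S^o(\mu)$ lies in the compact set $\Omega_0$, it also follows that $\mathbb D(S^o(\mu),S_0)\to0$.

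For the lower bound we may assume $\rho\kappa>0$. Suppose that, along a sequence $\mu\to0$, points $x_\mu\in\Phi^o(\mu)$ satisfy $h(x_\mu)\le V+z\sqrt\theta$ for a fixed $z\ge0$. Let

$$
f_\mu(r)=\frac{\alpha-P_\mu(x_\mu,r\sqrt\theta)}{\sqrt\theta}.
$$

Then $\int_0^\infty[f_\mu(r)]^+dr\ge1$ by Proposition 1(a). Fix $r\ge0$ and a real $y$ with $\rho y+\kappa r>z$. For small $\mu$,

$$
V\big(\alpha-y\sqrt\theta+\epsilon,\ b-(r\sqrt\theta-\epsilon)\mathbf 1\big)=V+(\rho y+\kappa r+o(1))\sqrt\theta>h(x_\mu).
$$

So $x_\mu$ is infeasible for these parameters. By (2) and Proposition 1(b), $f_\mu(r)<y$. Hence $\limsup f_\mu(r)\le(z-\kappa r)/\rho$.

The functions $f_\mu$ are decreasing, so their positive parts are eventually uniformly bounded and supported in a fixed interval. Fatou's lemma gives

$$
1\le\int_0^\infty\frac{[z-\kappa r]^+}{\rho}\,dr=\frac{z^2}{2\rho\kappa},
$$

which proves the lower bound. ■

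### A2: Proof of Theorem 2

We need a lemma that transfers bounds on quantiles to weighted derivatives of the constraints. It is an integrated, one-sided form of the formula that expresses the derivative of a quantile as a conditional expectation (see Hong, 2009). Let $\nabla_uc^{b'}$ denote the one-sided derivative of $c^{b'}(\cdot,\xi)$ in the direction $u$.

**Lemma A1.** *Suppose that Assumption 1 holds. Let $\mathcal E=\mathcal E(B,u,a)$ and $K_1=K\|u\|+|a|$. For $x\in B\cap X$, $b'\in\Re^m$ and bounded continuous $\psi\ge0$,*

$$
E\big[\psi(c^{b'}(x,\xi))\,(\nabla_uc^{b'}(x,\xi)-a)\big]\le K_1\int_0^1\psi(q_{\beta,b'}(x))\,1\{(\beta,b')\notin\mathcal E\}\,d\beta .
$$

**Proof.** Let $\Psi$ be an antiderivative of $\psi$. It is non-decreasing and Lipschitz. For small $r>0$, equality in distribution gives

$$
E\big[\Psi(c^{b'}(x+ru,\xi)-ar)-\Psi(c^{b'}(x,\xi))\big]
=\int_0^1\big[\Psi(q_{\beta,b'}(x+ru)-ar)-\Psi(q_{\beta,b'}(x))\big]d\beta .
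$$

The integrand on the right is non-positive if $(\beta,b')\in\mathcal E$. Otherwise it is at most $\Psi(q_{\beta,b'}(x)+K_1r)-\Psi(q_{\beta,b'}(x))$. Divide by $r$, let $r\searrow0$ and use dominated convergence. ■

We now prove the theorem. We omit the index $k$ from $x,t,\mu$ and $M$, and take $k$ large.

*Step 1. The limits of $t$ and $M/\mu$.* Since $g_\mu(x,t)\ge\theta-\alpha t$ and $\alpha<1$, condition (5) gives $t\ge\theta\ge\mu\log2$. Proposition 1(c) gives $t\le T$. By (3) and (5),

$$
tM\ge\int_0^t[P_\mu(x,t)-P_\mu(x,r)]\,dr=\theta+O(\mu t).\tag{A1}
$$

Suppose that $t\ge r_0>0$ along a subsequence. The integrand in (A1) is non-negative, its integral tends to zero, and $P_\mu(x,t)\to\alpha$. By Proposition 1(d), $P_\mu(x,r)\to p(\bar x,r)$ for all but countably many $r$. Hence $p(\bar x,r)=\alpha$ for almost every $r\in(0,r_0)$. This implies $q_{\alpha,b}(\bar x)\le-r_0$ and $q_{\beta,b}(\bar x)\ge0$ for all $\beta<\alpha$, which contradicts (R1).

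Therefore $t\to0$, and (A1) gives $M/\mu\to\infty$. Proposition 1(d), with $r_k=t_k$, now yields

$$
p(\bar x,0)\le\alpha\le\Pr\{c^b(\bar x,\xi)\ge0\}.
$$

So $q(\bar x)\le0\le q_{\beta,b}(\bar x)$ for $\beta<\alpha$, and (R1) gives $q(\bar x)=0$.

*Step 2. Reduction to one direction.* Define

$$
w(z)=\sigma\Big(\frac{z+t}\mu\Big)-\sigma\Big(\frac z\mu\Big)
=(1-e^{-t/\mu})\,\sigma\Big(\frac{z+t}\mu\Big)\,\sigma\Big(-\frac z\mu\Big).
$$

By Assumption 1 we may differentiate under the expectation, so

$$
\nabla_xg_\mu(x,t)=E[w(\ell_\mu)\nabla_x\ell_\mu],\qquad M=E[w(\ell_\mu)].
$$

In particular, $\|\nabla_xg_\mu\|/M\le K$. A point outside $G(\bar x)$ can be strictly separated from it by a rational hyperplane. It is therefore enough to fix rational $u\ne0$ and $a>\max_{v\in G(\bar x)}v^{\mathrm T}u$, and to prove

$$
\limsup_k\frac{\Gamma_1}{M}\le0,\qquad\text{where}\quad
\Gamma_\gamma=E\big[w(\ell_{\gamma\mu})\,(u^{\mathrm T}\nabla_x\ell_{\gamma\mu}-a)\big].\tag{A2}
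$$

Because $q^\circ(\bar x;u)<a$, there is a rational ball $B\ni\bar x$ with $(\alpha,b)\in\mathcal E:=\mathcal E(B,u,a)$. Let $\chi(\delta)$ be the supremum of the fraction lying outside $\mathcal E$, over axis-parallel boxes centered at $(\alpha,b)$ with all half-sides at most $\delta$. By (R2), $\chi(\delta)\to0$ as $\delta\searrow0$.

We next show that $\Gamma_1$ may be replaced by $\Gamma_\gamma$ with $\gamma<1$. This will make an exponential moment finite in Step 4. Write $\nabla_x\ell_{\gamma\mu}=\sum_i\pi_i^{(\gamma)}\nabla_xc_i$, where $\pi_i^{(\gamma)}=\exp\{(c_i-b_i-\ell_{\gamma\mu})/(\gamma\mu)\}$. With $\pi=\pi^{(1)}$,

$$
\pi_i^{(\gamma)}=\frac{\pi_i^{1/\gamma}}{\sum_j\pi_j^{1/\gamma}},\qquad
\frac{\ell_{\gamma\mu}-\ell_\mu}{\mu}=\gamma\log\sum_j\pi_j^{1/\gamma}.
$$

Both expressions are uniformly continuous in $(\pi,\gamma)$ on the product of the simplex and $[1/2,1]$. Hence there is $\Delta_\gamma$, depending only on $\gamma$ and $m$ and tending to zero as $\gamma\nearrow1$, such that

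$$
\|\pi^{(\gamma)}-\pi\|_1\le\Delta_\gamma,\qquad|\ell_{\gamma\mu}-\ell_\mu|\le\mu\Delta_\gamma .
$$

The product formula for $w$ shows that $|(\log w)'|\le1/\mu$. Therefore

$$
|\Gamma_\gamma-\Gamma_1|\le K_1(e^{\Delta_\gamma}-1+\Delta_\gamma)M .
$$

It suffices to prove $\limsup_k\Gamma_\gamma/M\le0$ for each fixed $\gamma\in(1/2,1)$.

*Step 3. The weights are anchored at $\alpha$.* Let

$$
\bar w(z)=\exp\{-\operatorname{dist}(z,[-t,0])/\mu\},\qquad\omega(\beta)=\bar w(q_{\beta,b}(x)).
$$

We have $\sigma(s)\ge\frac12\min\{1,e^s\}$ and $t\ge\mu\log2$, so $\bar w\le8w$. Also, $\bar w(z+s)\le e^{|s|/\mu}\bar w(z)$. Since $|\ell_\mu-c^b|\le\mu\log m$,

$$
\int_0^1\omega(\beta)\,d\beta=E[\bar w(c^b)]\le8mM.\tag{A3}
$$

Considering $c^b>-t$ and $c^b\le-t$ separately, and using $\sigma(s)\le e^s$, we find

$$
\big|1\{c^b>-t\}-\sigma((\ell_\mu+t)/\mu)\big|\le m\,\bar w(c^b).
$$

Together with (A3), (5) and $\mu=o(M)$, this gives $|p(x,t)-\alpha|\le9m^2M$.

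For $\tau\in(0,1)$ put $s=\mu\log(1/\tau)$ and

$$
J_\tau=\{\beta:\omega(\beta)>\tau\}=\{\beta:-t-s<q_{\beta,b}(x)<s\}.
$$

This is an interval, possibly empty, with endpoints $\Pr\{c^b\ge s\}$ and $\Pr\{c^b>-t-s\}$. The number $p(x,t)$ lies between these endpoints. Let $|J_\tau|$ be its length, $r_\tau=|J_\tau|+9m^2M$ and $C=17m^2$. Then

$$
J_\tau\subset[\alpha-r_\tau,\alpha+r_\tau],\qquad\int_0^1r_\tau\,d\tau\le CM,\qquad r_\tau\le\frac{CM}{\tau}.\tag{A4}
$$

The second relation follows from (A3). The third follows from the second because $r_\tau$ is non-increasing.

*Step 4. Smoothing as a random right-hand side.* We use the random-utility representation behind the nested logit model (McFadden, 1978). Let $W_1,\ldots,W_m$ be independent standard exponential variables, independent of $\xi$. Put

$$
Y_i=\log W_i,\qquad b_Y=b+\gamma\mu Y,\qquad|Y|=\max_i|Y_i| .
$$

The density of $Y$ is at most one. Because $\gamma<1$,

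$$
E[e^{\gamma|Y|}]\le m\,E[W_1^\gamma+W_1^{-\gamma}]<\infty.\tag{A5}
$$

With $z_i=c_i(x,\xi)-b_i$, we have $c^{b_Y}=-\gamma\mu\log\min_i(W_ie^{-z_i/(\gamma\mu)})$. A minimum of independent exponential variables is exponential and is independent of the index $I$ that attains it. So, conditionally on $\xi$,

$$
c^{b_Y}=\ell_{\gamma\mu}-\gamma\mu\log W,\qquad\nabla_uc^{b_Y}=u^{\mathrm T}\nabla_xc_I,\tag{A6}
$$

where $W$ is standard exponential, $I$ has distribution $\pi^{(\gamma)}$, and the two are independent.

There is a positive stable variable $S$ with $E[e^{-sS}]=e^{-s^\gamma}$ for $s\ge0$ (Feller, 1971, Section XIII.6). Let $Z=W_0^{1/\gamma}S$, where $W_0$ is standard exponential, and $W_0$ and $S$ are independent of each other and of all other variables. Then $Z$ has no atoms, and $E[e^{-sZ}]=1/(1+s^\gamma)$. Define the continuous function

$$
\varphi(z)=\Pr\{-t<z+\gamma\mu\log Z\le0\}.
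$$

Since

$$
\Pr\{z+\gamma\mu\log(Z/W)\le0\}=E\big[\exp(-Ze^{z/(\gamma\mu)})\big]=1-\sigma(z/\mu),
$$

we have $E[\varphi(z-\gamma\mu\log W)]=w(z)$. By (A6),

$$
\Gamma_\gamma=E\big[\varphi(c^{b_Y})\,(\nabla_uc^{b_Y}-a)\big].\tag{A7}
$$

Markov's inequality, applied to $e^{-sZ}$ and to $1-e^{-sZ}$, gives $\Pr\{sZ\le1\}\le3s^{-\gamma}$ and $\Pr\{sZ>1\}\le3s^\gamma$. Use the first bound with $s=e^{z/(\gamma\mu)}$ when $z>0$, and the second with $s=e^{(z+t)/(\gamma\mu)}$ when $z<-t$. This shows that $\varphi\le3\bar w$. The Lipschitz bound for the quantile in $b$ then gives

$$
\varphi(q_{\beta,b_Y}(x))\le3e^{\gamma|Y|}\omega(\beta).\tag{A8}
$$

Now fix $R,\delta>0$, put $L=3Ce^R/\delta$, and split

$$
\varphi=[\varphi-LM]^++\min\{\varphi,LM\}.
$$

Let $\Gamma_\gamma=\Gamma'+\Gamma''$ be the corresponding decomposition of (A7).

*Step 5. The large weights.* Apply Lemma A1 with $\psi=[\varphi-LM]^+$, conditionally on $Y$. By (A8),

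$$
\Gamma'\le K_1E\int_0^1\big[3e^{\gamma|Y|}\omega(\beta)-LM\big]^+\,1\{(\beta,b_Y)\notin\mathcal E\}\,d\beta .
$$

By (A3), the event $|Y|>R$ contributes at most $3K_1CM\,E[e^{\gamma|Y|}1\{|Y|>R\}]$. On the event $|Y|\le R$, the bracket is at most

$$
3e^R\big[\omega(\beta)-CM/\delta\big]^+=3e^R\int_0^11\{\tau\ge CM/\delta\}\,1\{\beta\in J_\tau\}\,d\tau .
$$

For $\tau\ge CM/\delta$, relation (A4) gives $r_\tau\le\delta$. Also, $\gamma\mu R\le\delta$ for large $k$. As the density of $Y$ is at most one, the definition of $\chi$ gives, for these $\tau$,

$$
E\Big[1\{|Y|\le R\}\int_{J_\tau}1\{(\beta,b_Y)\notin\mathcal E\}\,d\beta\Big]\le2r_\tau(2R)^m\chi(\delta).
$$

Integrating over $\tau$ and using (A4), we obtain

$$
\limsup_k\frac{\Gamma'}M\le3K_1C\Big(E\big[e^{\gamma|Y|}1\{|Y|>R\}\big]+2e^R(2R)^m\chi(\delta)\Big).\tag{A9}
$$

*Step 6. The bounded weights.* We have

$$
\frac{\Gamma''}M\le E\Big[\min\{\varphi(c^{b_Y})/M,\ L\}\,[\nabla_uc^{b_Y}-a]^+\Big].
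$$

The integrand is bounded by $LK_1$. We claim that it tends to zero for almost every $(\xi,Y)$. Note that $c^{b_Y}(x,\xi)\to c^b(\bar x,\xi)$ as $k\to\infty$.

If $c^b(\bar x,\xi)\ne0$, then $\varphi(c^{b_Y})$ is exponentially small in $1/\mu$, because $t\to0$ and $\varphi\le3\bar w$. Since $M\ge\mu$ for large $k$, the first factor tends to zero.

If $c^b(\bar x,\xi)=0$, then for large $k$ every index attaining the maximum in $c^{b_Y}(x,\xi)$ is active at $(\bar x,\xi)$. By continuity of the gradients, almost surely on this event,

$$
\limsup_k\nabla_uc^{b_Y}(x,\xi)\le\max_{v\in A(\bar x)}v^{\mathrm T}u<a,
$$

so the second factor tends to zero. Dominated convergence gives $\limsup_k\Gamma''/M\le0$.

Thus the right-hand side of (A9) also bounds $\limsup_k\Gamma_\gamma/M$, which does not depend on $R$ or $\delta$. Let $\delta\searrow0$, and then let $R\to\infty$ using (A5). We obtain $\limsup_k\Gamma_\gamma/M\le0$. By Step 2, this proves (A2) and the theorem. ■

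### A3: Proof of Theorem 3

(a) By Theorem 1(a), each $x_k$ lies in the closed set $\Omega_0$, so $\bar x$ is feasible. Feasibility forces $t_k>0$, and the KKT conditions provide $\eta_k\ge0$ with

$$
0\in\nabla h(x_k)+\eta_k\nabla_xg_{\mu_k}(x_k,t_k)+N_X(x_k),
$$

$$
\eta_k[P_{\mu_k}(x_k,t_k)-\alpha]=0,\qquad\eta_kg_{\mu_k}(x_k,t_k)=0 .
$$

If $\eta_k=0$ infinitely often, then (6) holds with $\lambda=0$, because $N_X$ has a closed graph. Otherwise (5) holds and Theorem 2 applies. Divide the inclusion by $1+\eta_kM_k$. Pass to a subsequence on which $1/(1+\eta_kM_k)\to\lambda_0$ and $\nabla_xg_{\mu_k}(x_k,t_k)/M_k\to v\in G(\bar x)$. Since $q(\bar x)=0$, the limit gives (6). If $\lambda_0=0$, then (6) reads $0\in G(\bar x)+N_X(\bar x)$, which proves the last assertion.

(b) If $q(\bar x)<0$, then $\lambda=0$ and there is nothing to prove. Assume that $q(\bar x)=0$ and $A(\bar x)\ne\emptyset$. We show that $A(\bar x)\subset\partial q(\bar x)$. For the first two cases, fix a direction $u$ and a number $a<\max_{v\in A(\bar x)}v^{\mathrm T}u$. It suffices to prove $q^\circ(\bar x;u)\ge a$.

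In case 2, the event that $c^b(\bar x,\xi)=0$ and $\nabla_uc^b(\bar x,\xi)>a$ has positive probability, by the minimality of $A(\bar x)$. By Fatou's lemma,

$$
\liminf_{r\searrow0}\Pr\{c^b(\bar x+ru,\xi)>ar\}>p(\bar x,0)=\alpha .
$$

So $q(\bar x+ru)>ar$ for small $r$, and $q^\circ(\bar x;u)\ge a$.

In case 1, we may now assume $p(\bar x,0)<\alpha$ and $A(\bar x)=\{v\}$. Almost surely on $\{c^b(\bar x,\xi)=0\}$, we have $c^b(\bar x-ru,\xi)=-rv^{\mathrm T}u+o(r)$. Hence

$$
\limsup_{r\searrow0}\Pr\{c^b(\bar x-ru,\xi)>-ar\}\le p(\bar x,0)<\alpha .
$$

So $q(\bar x)-q(\bar x-ru)\ge ar$ for small $r$, and again $q^\circ(\bar x;u)\ge a$.

In case 3, $q(x)$ is a fixed order statistic of the values $c^b(x,\xi_j)$. Near $\bar x$ it is therefore the $j_0$-th largest value among the scenarios with $c^b(\bar x,\xi_j)=0$, for some fixed $j_0$. Take an active pair $(i,j)$. By linear independence, we can choose $u$ so that the directional derivatives of the active pairs take any prescribed values. Choose them distinct, with $(i,j)$ largest within scenario $j$, and with scenario $j$ ranked $j_0$-th by its largest derivative. For each small $r>0$, the function $q$ then coincides with $c_i(\cdot,\xi_j)-b_i$ near $\bar x+ru$. Since $\partial q$ has a closed graph, letting $r\searrow0$ gives $\nabla_xc_i(\bar x,\xi_j)\in\partial q(\bar x)$. These gradients generate $A(\bar x)$. ■

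### A4: Proof of Theorem 4

Write $\mu=\mu_n$, and let $\hat P_n$ and $\hat g_n$ be the sample versions of $P_\mu$ and $g_\mu$. Take $T$ from Proposition 1(c). On $X\times[0,T]$, the integrands of $P_\mu$ and $\nabla_xg_\mu$ are bounded by $\max\{1,K\}$. By Assumptions 1 and 2, they are Lipschitz in $(x,t)$ with constant $O(1/\mu)$, uniformly in $\xi$.

Take a net of $X\times[0,T]$ with mesh $1/n$ and $O(n^{d+1})$ points. The discretization error is $O(1/(n\mu))=O(\mu)$. By Hoeffding's inequality and $n\mu^2\ge\log n$, there is a constant $C'$ such that each coordinate at each net point has sampling error above $C'\mu$ with probability at most $2n^{-d-3}$. The union bound and the Borel–Cantelli lemma show that, with probability one,

$$
\sup_{X\times[0,T]}\big(|\hat P_n-P_\mu|+\|\nabla_x\hat g_n-\nabla_xg_\mu\|\big)=O(\mu).\tag{A10}
$$

By (3), it follows that $|\hat g_n(x,t)-g_\mu(x,t)|=O(\mu t)$ on the same set. Fix an outcome for which (A10) holds, and a subsequence of KKT points with $x_n\to\bar x$.

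Feasibility for the sampled problem implies $t_n>0$ and $\hat P_n(x_n,0)\le\alpha$. By (A10) and Proposition 1(d), $\bar x\in\Omega_0$. If the multiplier vanishes infinitely often, then (6) holds with $\lambda=0$.

Otherwise $\hat g_n(x_n,t_n)=0$ and $\hat P_n(x_n,t_n)=\alpha$ for large $n$. Proposition 1(c) and (A10) give $t_n\le T$, so (5) holds. Theorem 2 gives $q(\bar x)=0$ and $M_n/\mu_n\to\infty$. The gradient error in (A10) is therefore $o(M_n)$, and

$$
\operatorname{dist}\big(\nabla_x\hat g_n(x_n,t_n)/M_n,\ G(\bar x)\big)\to0 .
$$

The limiting argument of Section A3 now gives (6). The proof of part (b) there concerns only $\bar x$ and the true distribution, so it applies unchanged. ■
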